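\documentclass[preprint,3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{cor}[thm]{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}_T}
\newcommand{\Rk}{\mathcal{R}_T}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Minimax Input Design for the Mixed Fractional Ornstein-Uhlenbeck Process with an Unknown Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift parameter $\vt>0$ of a mixed fractional Ornstein-Uhlenbeck process with known Hurst index $H\neq1/2$. The process is driven on $[0,T]$ by a designed input of energy at most $T$ and by an unknown deterministic disturbance of energy at most $\En$, where $\En\to\infty$. Without disturbance, Cai and Zhang obtained the information rate $\mathcal I(\vt)=1/(2\vt)+1/\vt^2$. We prove that $1/(T\mathcal I(\vt))$ is a local asymptotic minimax lower bound for all inputs without feedback. In this class the bound is attained if and only if $\En=o(\sqrt T)$. An input with random signs then attains it, and no deterministic input does. For $\sqrt T\ll\En\ll T^2$ we find the local minimax risk with its exact constant and show that feedback does not reduce it.
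\end{abstract}

\begin{keyword}
mixed fractional Brownian motion,\, optimal input,\, minimax lower bound,\, randomization
\end{keyword}

\end{frontmatter}

\section{Introduction}
The drift of an Ornstein-Uhlenbeck process is easier to estimate when the process is excited by a known input. In the mixed fractional case without input, Chigansky and Kleptsyna \cite{CK19} showed that the maximum likelihood estimator (MLE) has asymptotic variance $2\vt/T$. Cai and Zhang \cite{CZ} added a deterministic input of energy $T$ and reduced the variance to $1/(T\mathcal I(\vt))$, where
\begin{equation}\label{eq:I}
\mathcal I(\vt)=\frac1{2\vt}+\frac1{\vt^2}.
\end{equation}
Their analysis assumes that the forcing is known exactly. We ask how far this assumption can be relaxed, and whether the constant \eqref{eq:I} can be improved once it is relaxed.

The observed process is
\begin{equation}\label{model}
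dX_t=-\vt X_t\,dt+u(t)\,dt+e(t)\,dt+d\xi_t,\qquad t\in[0,T],\quad X_0=0 .
\end{equation}
Here $\xi=W+B^H$ is the sum of a Brownian motion and an independent fractional Brownian motion, with $H\in(0,1)\setminus\{1/2\}$ known. The statistician chooses the input $u$. The disturbance $e$ is deterministic and unknown. As in \cite{CZ}, the energy of a forcing is the squared Cameron-Martin norm of its primitive with respect to $\xi$. The input has energy at most $T$, and the disturbance has energy at most $\En$. The input may be deterministic, randomized, or computed by feedback from the past of $X$.

We minimize over inputs and estimators the quadratic risk, maximized over the disturbances and over a small neighbourhood of $\vt$. The table gives asymptotic equivalents of this local minimax risk. None of them depends on $H$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cccc}
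input & $1\ll\En\ll\sqrt T$ & $\sqrt T\ll\En\ll T$ & $\En=\kappa T$ & $T\ll\En\ll T^2$\\ \hline
deterministic & $2\vt/T$ & $\En^2/(4T^2)$ & no consistency & no consistency\\
randomized & $1/(T\mathcal I(\vt))$ & $\vt^2/T$ & $\Lambda(\vt,\kappa)/T$ & $2\vt\En/T^2$\\
feedback & not treated & $\vt^2/T$ & $\Lambda(\vt,\kappa)/T$ & $2\vt\En/T^2$
\end{tabular}
\end{center}
The entry ``no consistency'' means that the minimax risk does not tend to zero, and
\begin{equation}\label{eq:Lambda}
\Lambda(\vt,\kappa)=\inf_{\omega>0}\frac{\vt(\omega+\pi\kappa)}{\arctan(\omega/\vt)} .
\end{equation}
Thus the two terms of \eqref{eq:I} are lost in different ways. With a deterministic input, the term $1/\vt^2$ disappears as soon as $\En\to\infty$, however slowly. Random changes of sign in the input of \cite{CZ} restore it. The term $1/(2\vt)$ comes from the noise, and it disappears beyond $\En\asymp\sqrt T$. The reason is that a Gaussian disturbance of energy about $\Delta T$ makes the response to the noise under $\vt$ have exactly the law it would have under $\vt-\Delta$. In the window $\En\asymp\sqrt T$ we give lower bounds, but not the exact constants.

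Input design for continuous observations goes back to Ovseevich, Khasminskii and Chow \cite{OKC}, and was taken up for fractional noise in \cite{BKP12,BC13}. Later work on the mixed model treats an unknown Hurst index \cite{CZ25} and partial observations \cite{Cai25}. In system identification, worst-case disturbances are studied for instance in \cite{TDT,VKCA}. That random inputs protect against non-random errors is an old idea, see Wu \cite{Wu} and Goldenshluger and Polyak \cite{GP}. The closest result known to us is by Simchowitz, Boczar and Recht \cite{SBR}, who obtain the parametric rate, up to logarithms, for discrete-time systems with random inputs and bounded oblivious disturbances.

Our estimators are built from instrumental variables \cite{SS}. The Gaussian water-filling disturbance behind \eqref{eq:Lambda} is borrowed from the theory of jammed channels \cite{HN}. The absence of a gain from feedback has a counterpart for linear controllers and Box-Jenkins models \cite{AG}. What we add are lower bounds over all estimators and all inputs of each class, with the exact constants and thresholds of the table.

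Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. The lemmas, including the construction of the least favourable disturbance, are in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Transformation of the model}
We use three known facts on the mixed fractional Brownian motion. First, by \cite[Theorem 2.4, Corollary 2.9]{CCK16}, the fundamental martingale $M_t=\Es(W_t|\mathcal F^\xi_t)$ equals $\int_0^tg(s,t)d\xi_s$ for a deterministic kernel $g$. Its bracket has a positive derivative $1/\psi(t)$, and $Z_t=\int_0^tg(s,t)dX_s$ generates the filtration of $X$. Second, by \cite[Lemma 2.1]{CK19},
$$
Q_t:=\frac{d}{d\langle M\rangle_t}\int_0^tg(s,t)X_s\,ds=\frac12\int_0^t\big(\psi(t)+\psi(s)\big)\,dZ_s .
$$
In particular $\psi$, like $1/\psi$, is integrable on $[0,T]$. Third, by \cite[Lemmas 2.5, 2.6]{CK19}, there is $c_H>0$ such that
\begin{equation}\label{eq:psi}
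\psi(t)\sim c_H\,t^{\max(2H-1,0)},\qquad t\to\infty .
\end{equation}

Put $Y_t=\int_0^t\sqrt\psi\,dZ$, $B_t=\int_0^t\sqrt\psi\,dM$ and $q=Q/\sqrt\psi$. Let
$$
a(t)=\frac1{\sqrt{\psi(t)}}\,\frac{d}{d\langle M\rangle_t}\int_0^tg(s,t)u(s)\,ds,
$$
and define $w$ from $e$ in the same way. Then $B$ is a standard Brownian motion and \eqref{model} becomes
\begin{equation}\label{eq:Y}
dY_t=\big(-\vt q_t+a(t)+w(t)\big)dt+dB_t,\qquad q_t=\int_0^tV(t,s)\,dY_s,
\end{equation}
where
$$
V(t,s)=\frac12\left(\sqrt{\frac{\psi(t)}{\psi(s)}}+\sqrt{\frac{\psi(s)}{\psi(t)}}\right)\mathbf 1_{\{s<t\}} .
$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2[0,T]$. The energies of $u$ and $e$ are $\|a\|^2$ and $\|w\|^2$. Following \cite{CZ}, we specify a forcing by its transform, which may be any element of $L^2[0,T]$ of admissible energy. The input proposed in \cite{CZ} is $a\equiv1$.

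By a Volterra operator we mean an operator $A$ with a square integrable kernel that vanishes for $s>t$. We write $A\dot Y$ for the process $\int_0^tA(t,s)dY_s$ and $\langle h,\dot Y\rangle$ for $\int_0^Th\,dY$. Identities between dotted processes are meant after integration in time. The operators $1+A$ form a group, which acts on processes by the stochastic Fubini theorem and preserves natural filtrations. With $R_\vt=V(1+\vt V)^{-1}$, equation \eqref{eq:Y} reads
\begin{equation}\label{eq:q}
(1+\vt V)\dot Y=a+w+\dot B,\qquad q=R_\vt(a+w+\dot B).
\end{equation}
The operator $R_\vt^*R_\vt$ is the operator $\mathcal K_T$ of \cite{CZ}.

\subsection{Inputs, estimators and risk}
Let $\gamma$ be a random seed, independent of the noise and known to the statistician. A \emph{feedback} input is a progressively measurable functional of $(\gamma,Y)$ with $\|a\|^2\le T$ on every path. Its law is obtained from the case $a=w=0$ by Girsanov's theorem. The input is \emph{randomized} if it depends only on $\gamma$, and \emph{deterministic} if it depends on neither $\gamma$ nor $Y$. An estimator is a function of $(\gamma,Y)$.

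Fix $\vt_0>0$. For $0<\delta<\vt_0$ and for each of the three classes $\mathcal C=\mathrm{det},\mathrm{rand},\mathrm{fb}$, let
$$
\Rk^{\mathcal C}(\delta)=\inf_{a\in\mathcal C}\ \inf_{\overline\vt_T}\ \sup_{|\vt-\vt_0|\le\delta}\ \sup_{\|w\|^2\le\En}\Es_{\vt,w}\big(\overline\vt_T-\vt\big)^2 .
$$
So the disturbance may be chosen with knowledge of the procedure, but not of the seed or the noise. We call $r_T$ the \emph{local minimax risk} of $\mathcal C$ if
$$
\liminf_{T\to\infty}\frac{\Rk^{\mathcal C}(\delta)}{r_T}\ge1\ \text{ for every }\delta,\qquad\text{and}\qquad
\lim_{\delta\to0}\limsup_{T\to\infty}\frac{\Rk^{\mathcal C}(\delta)}{r_T}=1 .
$$

Let $\K\subset(0,\infty)$ be a compact interval. For an adapted process $z$, let $\vt_T[z]$ be the projection on $\K$ of
$$
\frac{\langle z,a\rangle-\int_0^Tz\,dY}{\langle z,q\rangle},
$$
with any value in $\K$ if the denominator vanishes. The estimator $\hat\vt_T=\vt_T[q]$ is the MLE of \cite{CZ}, computed as if there were no disturbance.

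Finally, for $L>0$ we cut $[0,T]$ into $m=\lceil T/L\rceil$ equal blocks. The \emph{random sign input} $a_L$ equals $+1$ or $-1$ on each block, the signs being independent and fair.

\subsection{Small disturbances}
\begin{thm}\label{thm:rand}
\begin{enumerate}[(i)]
\item If $\En\to\infty$ and $\En/\sqrt T\to\rho\in[0,\infty)$, then for every $\delta$
$$
\liminf_{T\to\infty}T\,\Rk^{\mathrm{rand}}(\delta)\ge\left(\frac1{\vt_0^2}+\frac1{2\vt_0+\rho^2/(4\pi^2)}\right)^{-1}.
$$
\item If $\En=o(\sqrt T)$, then with the input $a_L$
$$
\limsup_{L\to\infty}\ \limsup_{T\to\infty}\ \sup_{\vt\in\K,\ \|w\|^2\le\En}T\,\mathcal I(\vt)\,\Es_{\vt,w}\big(\hat\vt_T-\vt\big)^2\le1 .
$$
\end{enumerate}
\end{thm}
By a diagonal argument, $L$ can be replaced in (ii) by a sequence $L_T$ that grows slowly enough. The next result shows that randomization is necessary.

\begin{thm}\label{thm:det}
Let $\En\to\infty$, $\En=o(T)$ and
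$$
r_T=\frac{2\vt_0}{T}+\frac{\En^2}{4T^2}.
$$
Then $\liminf_{T\to\infty}\Rk^{\mathrm{det}}(\delta)/r_T\ge1$ for every $\delta$. If $\En/\sqrt T$ tends to $0$ or to $\infty$, then $r_T$ is the local minimax risk of deterministic inputs, and it is attained with $a=0$.
\end{thm}

\subsection{Large disturbances}
\begin{thm}\label{thm:fb}
\begin{enumerate}[(i)]
\item If $\En/\sqrt T\to\infty$ and $\En=o(T^2)$, then randomized inputs and feedback inputs have the same local minimax risk, equal to $\Lambda(\vt_0,\En/T)/T$.
\item If $\En=o(T)$, then with the input $a_L$
$$
\limsup_{L\to\infty}\ \limsup_{T\to\infty}\ \sup_{\vt\in\K,\ \|w\|^2\le\En}\frac{T}{\vt^2}\,\Es_{\vt,w}\big(\vt_T[a_L]-\vt\big)^2\le1 .
$$
\end{enumerate}
\end{thm}
The optimal input in (i) is a combination of the leading eigenfunctions of $\mathcal K_T$ with random signs. It depends on $\vt_0$ and $\En$. From \eqref{eq:Lambda}, $\Lambda(\vt,\kappa)\to\vt^2$ as $\kappa\to0$, and $\Lambda(\vt,\kappa)\sim2\vt\kappa$ as $\kappa\to\infty$. Hence (ii) gives an optimal procedure that does not use $\vt_0$ when $\sqrt T\ll\En\ll T$.

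\begin{cor}\label{cor}
Let $\En\to\infty$.
\begin{enumerate}[(i)]
\item For every $\delta$, $\liminf_T T\,\Rk^{\mathrm{rand}}(\delta)\ge1/\mathcal I(\vt_0)$ and $\liminf_T T\,\Rk^{\mathrm{det}}(\delta)\ge2\vt_0$. The local minimax risk of randomized inputs is $1/(T\mathcal I(\vt_0))$ if and only if $\En=o(\sqrt T)$.
\item For deterministic inputs, $\Rk(\delta)\to0$ for some $\delta$ if and only if $\En=o(T)$. For randomized and for feedback inputs, this holds if and only if $\En=o(T^2)$.
\end{enumerate}
\end{cor}

\begin{remark}
The constant forcing $\alpha\ne0$, also studied in \cite{CZ}, has energy $\alpha^2\langle M\rangle_T$, which is of order $T^{\min(1,2-2H)}$ by \eqref{eq:psi}. Suppose that all disturbances of at most this energy must be tolerated. Then the constant \eqref{eq:I} can be reached without feedback if and only if $H>3/4$.
\end{remark}

\begin{remark}
The lower bound of Theorem \ref{thm:rand} cannot be deduced from \cite{CZ}. There, \eqref{eq:I} is stated to be the largest Fisher information rate when $\En=0$, on the basis of the inequality $\|\mathcal K_T\|\le\vt^{-2}$. This inequality fails in general. For $H>1/2$ the function $\psi$ is not constant, so on some interval $[0,T_0]$ the operator $V+V^*$, written out in \eqref{eq:rank}, has a unit eigenfunction $h$ with eigenvalue $-\beta<0$. For $a=(1+\vt V)h$ we get
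$$
\|a\|^2-\vt^2\|R_\vt a\|^2=1-\vt\beta .
$$
Since $\|R_\vt\|$ is nondecreasing in $T$, it follows that $\lim_T\|\mathcal K_T\|>\vt^{-2}$ for $\vt>1/\beta$. For purely fractional noise the same effect is visible in the domain of the Laplace transform in \cite{BCS}. Theorem \ref{thm:rand} shows that this excess is of no use once $\En\to\infty$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
Throughout, $T\ge1$ and $C$ denotes constants that depend only on $H$ and on a compact interval $\K$ containing all the parameter values considered. The symbols $O$ and $o$ are uniform in $\vt\in\K$ and in the admissible $a$ and $w$. They may depend on auxiliary constants such as $L$. We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

The lower bounds follow one scheme. Take a prior on $(\vt,w)$ under which $\vt$ lies in an interval of length $\ell$ inside $[\vt_0-\delta,\vt_0+\delta]$. Projecting the estimator on that interval shows that, for each input,
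\begin{equation}\label{eq:bayes}
\text{maximal risk}\ \ge\ \text{minimal Bayes risk}-\ell^2\,\Pro\big(\|w\|^2>\En\big).
\end{equation}
If $w\sim\mathcal N(0,\Sigma)$, then $\|w\|^2$ has mean $\tr\Sigma$ and variance at most $2\|\Sigma\|\tr\Sigma$. Hence, for fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:energy}
\tr\Sigma\le(1-\eps+o(1))\En,\quad\|\Sigma\|=o(\En)\quad\Longrightarrow\quad\Pro\big(\|w\|^2>(1-\eps/2)\En\big)\to0 .
\end{equation}
The Bayes risk is bounded by the van Trees inequality \cite{GL}. Let $p$ be the likelihood, $\varpi$ a $C^1$ prior density with compact support, and $\partial$ a derivative in a fixed direction along which the estimated parameter grows at unit speed. Then
\begin{equation}\label{eq:vT}
\text{Bayes risk}\ \ge\ \big(\Es(\partial\log p)^2+\Es(\partial\log\varpi)^2\big)^{-1}.
\end{equation}
The \emph{sine prior} on $[x_0,x_0+\ell]$ has density $\frac2\ell\sin^2\frac{\pi(x-x_0)}\ell$ and Fisher information $4\pi^2/\ell^2$.

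For the upper bounds, \eqref{eq:Y} gives, for $\vt\in\K$,
\begin{equation}\label{eq:error}
\big|\vt_T[z]-\vt\big|\le\frac{\big|\langle z,w\rangle+\int_0^Tz\,dB\big|}{|\langle z,q\rangle|}.
\end{equation}
Our denominators are polynomials $\Phi$ of degree at most two in independent signs and Gaussian variables. By hypercontractivity $\Es(\Phi-\Es\Phi)^4\le C(\operatorname{Var}\Phi)^2$, so that for fixed $\eta>0$
\begin{equation}\label{eq:conc}
\operatorname{Var}\Phi=O(T)\quad\Longrightarrow\quad\Pro\big(|\Phi-\Es\Phi|>\eta T\big)=O(T^{-2}).
\end{equation}
Let $\Pi$ be the orthogonal projection on the functions that are constant on each of the $m$ blocks. If $\En=O(T)$ and $a$ is $0$ or $a_L$, then \eqref{eq:conc} applies to $\|q\|^2$, $\langle a,q\rangle$ and $\langle\Pi(w+\dot B),q\rangle$. Indeed, by \eqref{eq:q} and Lemma \ref{lem:R}, their quadratic parts have squared Hilbert-Schmidt norm $O(T)$, and their linear parts have variance $O(\|w\|^2)$.

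\subsection{Proof of Theorem \ref{thm:rand}}
(i) Fix $A>0$ and $\eps\in(0,1)$, and put $D=(1-\eps)\En/T$. Let $\vt$ and $\Delta$ be independent, with the sine priors on $[\vt_0,\vt_0+A/\sqrt T]$ and on $[0,D]$. Set $\tau=\vt-\Delta$. Given these values, take $w\sim\mathcal N(0,\Sigma)$, with $\Sigma$ from Lemma \ref{lem:mask} and $S=S_0$. That lemma gives
$$
\tr\Sigma\le(1+CD)\big(C+(1-\eps)\En\big),\qquad\|\Sigma\|\le C .
$$
Since $\En\to\infty$, \eqref{eq:energy} applies, and the last term of \eqref{eq:bayes} is $o(1/T)$.

For $\lambda\in[0,1]$, differentiate in the direction in which $\vt$ has speed $1$ and $\Delta$ has speed $\lambda$. Then $\tau$ has speed $1-\lambda$. By Lemma \ref{lem:info} with $c=\vt_0^2$, the sum in \eqref{eq:vT} is at most
$$
\frac T{\vt_0^2}+(1-\lambda)^2\frac T{2\vt_0}+\frac{4\pi^2\lambda^2}{D^2}+\frac{4\pi^2T}{A^2}+o(T),
$$
uniformly in $\lambda$ and in the randomized input. The minimum over $\lambda$ of the second and third terms together is $T/(2\vt_0+TD^2/(4\pi^2))$, and $TD^2\to(1-\eps)^2\rho^2$. It remains to let $T\to\infty$, then $A\to\infty$ and $\eps\to0$.

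(ii) Let $\mu_T=\Es\|q\|^2=\|R_\vt\|_2^2+\Es\|R_\vt a_L\|^2+\|R_\vt w\|^2$, which is $O(T)$. The covariance operator of $a_L$ is $(T/m)\Pi$, so Lemma \ref{lem:spec}(i) gives
\begin{equation}\label{eq:aRa}
\Es\langle a_L,R_\vt a_L\rangle=\frac Tm\tr(\Pi R_\vt)=TL\chi(\vt L)+o(T).
\end{equation}
As $\|a_L\|^2=T$, the Cauchy-Schwarz inequality and Lemma \ref{lem:R}(ii) yield
$$
\frac{\mu_T}T\ge\frac1{2\vt}+\big(L\chi(\vt L)\big)^2+o(1).
$$
Now use \eqref{eq:error} with $z=q$. The integral $\int q\,dB$ has second moment $\mu_T$. The term
$$
\langle q,w\rangle=\langle R_\vt w,w\rangle+\langle R_\vt^*w,a_L+\dot B\rangle
$$
has $L^2$ norm $O(\En+\sqrt{\En})=o(\sqrt T)$. This is where the random signs are needed. By \eqref{eq:conc}, for each $\eta\in(0,1)$ we have $\|q\|^2\ge(1-\eta)\mu_T$ outside an event of probability $O(T^{-2})$. The estimator is bounded, so its risk is at most $(1+o(1))/\mu_T$. Finally $L\chi(\vt L)\to1/\vt$ uniformly on $\K$ as $L\to\infty$. \qed

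\subsection{Proof of Theorem \ref{thm:det}}
\emph{Lower bound.} Fix a deterministic input $a$, and let $A,\eps,D$ be as above. Give $\tau$ the sine prior on $[\vt_0,\vt_0+A/\sqrt T]$. Let $\Delta$ be independent of $\tau$ and uniform on the two points $\{0,D\}$. Put $\vt=\tau+\Delta$, so that $\ell=A/\sqrt T+D$. As disturbance we take $w=w_0+w_1$, where
$$
w_0=(\vt-\vt_0)R_{\vt_0}a,\qquad w_1\sim\mathcal N(0,\Sigma),
$$
and $\Sigma$ is again given by Lemma \ref{lem:mask} with $S=S_0$. We have $\|w_0\|^2\le C\ell^2T=o(\En)$, and \eqref{eq:energy} applies to $w_1$. Since $\ell^2=O(r_T)$, the last term of \eqref{eq:bayes} is $o(r_T)$.

The part $w_0$ cancels the information carried by the input. Indeed $a+w_0=(1+\vt V)(1+\vt_0V)^{-1}a$. So, after the known function $(1+\vt_0V)^{-1}a$ is subtracted from $\dot Y$, we are left with the model with input $0$ and disturbance $w_1$. By Lemma \ref{lem:info} its law depends only on $\tau$. Hence $\Delta$ is independent of $\tau$ and the data, and \eqref{eq:vT} gives
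$$
\Es\big(\overline\vt_T-\vt\big)^2=\Es\Big(\overline\vt_T-\frac D2-\tau\Big)^2+\frac{D^2}4
\ge\Big(\frac T{2\vt_0}+\frac{4\pi^2T}{A^2}+o(T)\Big)^{-1}+\frac{D^2}4 .
$$
Let $T\to\infty$, then $A\to\infty$ and $\eps\to0$.

\emph{Upper bound.} Take $a=0$. If $\En=o(\sqrt T)$, the proof of Theorem \ref{thm:rand}(ii) applies with $\mu_T\sim T/(2\vt)$, and bounds the risk of $\hat\vt_T$ by $(2\vt+o(1))/T$.

In general put $d=\hat\vt_T-\vt$. The numerator in \eqref{eq:error} is $\langle R_\vt w,w\rangle$ plus a term with second moment $O(T)$. Also $T/C\le\|q\|^2\le CT$ outside an event of probability $O(T^{-2})$. Hence, for large $T$ and fixed $\eta>0$,
\begin{equation}\label{eq:pilot}
\Es d^2\le C\Big(\frac1T+\frac{\En^2}{T^2}\Big),\qquad\Pro(|d|>\eta)=O(1/T).
\end{equation}
Suppose now that $\En/\sqrt T\to\infty$. Let $\overline\vt_T$ be the projection on $\K$ of
$$
\hat\vt_T-\frac1T\Big(\big\|\Pi(\dot Y+\hat\vt_Tq)\big\|^2-m-\frac{\En}2\Big).
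$$
With $\zeta=w+\dot B$ we have $\dot Y+\hat\vt_Tq=\zeta+d\,q$. So the error before projection is
$$
\frac{\En/2-\|\Pi w\|^2}T-\frac{2\langle\Pi w,\dot B\rangle+\|\Pi\dot B\|^2-m}T
+d\left(1-\frac{2\langle\Pi\zeta,q\rangle+d\,\|\Pi q\|^2}T\right).
$$
The first term is at most $\En/(2T)$ in absolute value. The second has $L^2$ norm $O(T^{-1/2})=o(\En/T)$. By Lemma \ref{lem:spec}(i),
$$
\Es\langle\Pi\zeta,q\rangle=\tr(\Pi R_\vt)+O(\En)=T\chi(\vt L)+o(T).
$$
By \eqref{eq:conc} and \eqref{eq:pilot}, the last bracket of the error is therefore within $\eta$ of $1-2\chi(\vt L)$, outside an event of probability $O(1/T)=o(\En^2/T^2)$. Consequently
$$
\Big(\Es(\overline\vt_T-\vt)^2\Big)^{1/2}\le\frac{\En}T\Big(\frac12+C|1-2\chi(\vt L)|+C\eta+o(1)\Big).
$$
Since $\chi(0+)=1/2$, we conclude by letting $T\to\infty$, then $\eta\to0$ and $L\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fb}}
(i) Write $R=R_{\vt_0}$. Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $RR^*$, with orthonormal eigenfunctions $f_k$, and put
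\begin{equation}\label{eq:cT}
s_n=\nu_1+\dots+\nu_n,\qquad c_T=\min_{n\ge1}\frac{\En+n}{s_n}.
\end{equation}
By Lemma \ref{lem:spec}(ii), $c_T\sim\Lambda(\vt_0,\En/T)$. In particular $c_T=O(1+\En/T)$ and $c_T/T\to0$. It suffices to prove the lower bound $c_T/T$ for feedback inputs, and to attain it with a randomized input.

\emph{Lower bound.} Let $c=(1-\eps)c_T$ and $S=S_0+(cRR^*-1)_+$. Then $1+S\ge cRR^*$ and $\|S\|=o(\En)$. Since $cs_n\le(1-\eps)(\En+n)$ for all $n$,
$$
\tr S=\tr S_0+\max_{n\ge0}(cs_n-n)\le C+(1-\eps)\En .
$$
Keep $\tau=\vt_0$ fixed, and give $\vt$ the sine prior on $[\vt_0,\vt_0+\ell]$ with $\ell=A\sqrt{c_T/T}$. Take $w\sim\mathcal N(0,\Sigma)$ as in Lemma \ref{lem:mask}. We have $\ell\to0$, and $\ell T=O(\sqrt{T+\En})=o(\En)$ because $\En/\sqrt T\to\infty$. So \eqref{eq:energy} applies. By \eqref{eq:bayes}, \eqref{eq:vT} and Lemma \ref{lem:info},
$$
\Rk^{\mathrm{fb}}(\delta)\ge\frac{c_T}T\left(\Big(\frac1{1-\eps}+\frac{4\pi^2}{A^2}\Big)^{-1}+o(1)\right).
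$$
Let $T\to\infty$, then $A\to\infty$ and $\eps\to0$.

\emph{Upper bound.} Let $n$ attain the minimum in \eqref{eq:cT}, let $\gamma_1,\dots,\gamma_n$ be independent fair signs, and set
$$
z=\sum_{k\le n}\gamma_kf_k,\qquad a=\sqrt{T/s_n}\;R^*z .
$$
Then $\|z\|^2=n$ and $\|a\|^2=T$. We use $\vt_T[z]$, projected on $[\vt_0-\delta,\vt_0+\delta]$. The numerator in \eqref{eq:error} has second moment at most $\En+n$. The denominator is $\langle z,R_\vt a\rangle+\langle z,R_\vt(w+\dot B)\rangle$. By the resolvent identity \eqref{eq:res},
$$
\langle z,R_\vt a\rangle=\sqrt{s_n/T}\,\big\langle a,(1-(\vt-\vt_0)R_\vt)a\big\rangle\ge(1-C\delta)\sqrt{Ts_n}.
$$
The other term is centred with variance at most $C(\En+n)$, so its fourth moment is at most $C(\En+n)^2$. It therefore exceeds $\delta\sqrt{Ts_n}$ in absolute value with probability at most $C\delta^{-4}(c_T/T)^2=o(c_T/T)$. For small $\delta$ the risk is thus at most $\big((1-C\delta)^{-2}+o(1)\big)c_T/T$.

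(ii) For $z=a=a_L$, the numerator in \eqref{eq:error} has second moment at most $L\En+T=T+o(T)$. The denominator has the mean \eqref{eq:aRa} and satisfies \eqref{eq:conc}. The risk is therefore at most $(1+o(1))\,T^{-1}(L\chi(\vt L))^{-2}$, and we let $L\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor}}
The risks are nondecreasing in $\En$. The two inequalities in (i) follow from Theorems \ref{thm:rand}(i) and \ref{thm:det}, applied to $\min(\En,T^{1/4})$. The condition $\En=o(\sqrt T)$ is sufficient by Theorem \ref{thm:rand}(ii). If instead $\En\ge\rho\sqrt T$ along a sequence, with $\rho>0$, then Theorem \ref{thm:rand}(i) gives a constant larger than $1/\mathcal I(\vt_0)$ along that sequence.

In (ii), sufficiency follows from \eqref{eq:pilot} and from Theorem \ref{thm:fb}(i) applied to $\max(\En,T)$. Conversely, let $\En\ge\kappa T$ along a sequence, with $\kappa>0$. Take any $\eps_T\to0$ with $\eps_T\ge T^{-1/2}$. Theorem \ref{thm:det}, applied to the energy $\eps_TT$, gives $\Rk^{\mathrm{det}}(\delta)\ge\eps_T^2/5$ for large $T$ in the sequence. Since $\eps_T$ may tend to zero arbitrarily slowly, the risk does not tend to zero. If $\En\ge\kappa T^2$ along a sequence, we argue in the same way with Theorem \ref{thm:fb}(i) and the energy $\eps_TT^2$. \qed

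\section{Appendix}
The operators $R_\vt$ commute. With $\Delta=\vt-\tau$ they satisfy
\begin{equation}\label{eq:res}
R_\vt=R_\tau(1-\Delta R_\vt),\qquad 1-\Delta R_\vt=(1+\Delta R_\tau)^{-1}=(1+\tau V)(1+\vt V)^{-1}.
\end{equation}
Let $V^0$ and $R^0_\vt$ be the operators obtained for $\psi\equiv1$. Their kernels on $\{s<t\}$ are $1$ and $e^{-\vt(t-s)}$.

\begin{lem}\label{lem:R}
Uniformly in $\vt\in\K$:
\begin{enumerate}[(i)]
\item $\|R_\vt\|\le C$;
\item the operator $F_\vt=R_\vt+R_\vt^*-2\vt R_\vt R_\vt^*$ has rank at most $2$, and
$$\tr(R_\vt+R_\vt^*)=T,\qquad\Big|\|R_\vt\|_2^2-\frac T{2\vt}\Big|\le C;$$
\item $\|R_\vt-R^0_\vt\|_2^2=o(T)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take $a=w=0$ and extend $W$ and $B^H$ to the whole line. Then $X_t=\overline X_t-e^{-\vt t}\overline X_0$, where $\overline X$ is the stationary solution. It satisfies $\Es\overline X_0^2=1/(2\vt)+H\Gamma(2H)\vt^{-2H}$ and
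$$
\int_0^t\overline X_s\,ds=\int_0^\infty e^{-\vt r}(\xi_{t-r}-\xi_{-r})\,dr .
$$
Let $U_r$ be the unitary operator on the Gaussian space of $(W,B^H)$ that shifts the increments forward by $r$. For $h\in L^2[0,T]$ put $\eta=\int_0^Th\,dB$ and
$$
\tilde\eta=\int_0^\infty e^{-\vt r}U_r\eta\,dr-\Es(\eta\overline X_0)\int_0^\infty e^{-\vt s}dW_s .
$$
Then $\Es\tilde\eta^2\le C\|h\|^2$, and $\Es(\tilde\eta\xi_t)=\int_0^t\Es(\eta X_s)ds$ for $t\ge0$. Since $q=R_\vt\dot B$, we get for $t\le T$
$$
\Es(\tilde\eta M_t)=\Es\Big(\eta\int_0^tg(s,t)X_s\,ds\Big)=\int_0^t\frac{\Es(\eta q_s)}{\sqrt{\psi(s)}}\,ds=\int_0^t\frac{(R_\vt h)(s)}{\sqrt{\psi(s)}}\,ds .
$$
Thus $\int_0^TR_\vt h\,dB$ is the orthogonal projection of $\tilde\eta$ on the closed span of $(M_t)_{t\le T}$. Hence $\|R_\vt h\|^2\le\Es\tilde\eta^2\le C\|h\|^2$.

(ii) From the formula for the kernel,
\begin{equation}\label{eq:rank}
V+V^*=\tfrac12\big(\psi^{1/2}\otimes\psi^{-1/2}+\psi^{-1/2}\otimes\psi^{1/2}\big),\qquad
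F_\vt=(1+\vt V)^{-1}(V+V^*)(1+\vt V^*)^{-1}.
\end{equation}
So $F_\vt$ has rank at most $2$ and $\tr(V+V^*)=T$. We have $R_\vt=V-\vt VR_\vt$, and a product of two Volterra operators is of trace class with trace zero. Hence $\tr(R_\vt+R_\vt^*)=T$ and $2\vt\|R_\vt\|_2^2=T-\tr F_\vt$. By (i), $|\tr F_\vt|\le C$.

(iii) Fix $L$ and consider the intervals $J=[jL,(j+1)L]\subset[0,T]$. Write $A_J$ for the compression of an operator $A$ to $L^2(J)$. Compression to an interval is multiplicative on Volterra operators. Omitting the index $\vt$, we therefore have
$$
R_J-R^0_J=(1-\vt R_J)(V_J-V^0_J)(1-\vt R^0_J).
$$
By (i), $\|R_J-R_J^0\|_2\le C\|V_J-V_J^0\|_2$, which tends to $0$ as $j\to\infty$ by \eqref{eq:psi}. So $\sum_J\|R_J-R_J^0\|_2^2=o(T)$. A direct computation gives $\sum_J\|R^0_J\|_2^2\ge T/(2\vt)-CT/L-o(T)$, and the same bound follows for $\sum_J\|R_J\|_2^2$. Both $R$ and $R^0$ have squared Hilbert-Schmidt norm $T/(2\vt)+O(1)$. Hence the parts of their kernels outside the squares $J\times J$ have squared norm at most $CT/L+o(T)$. As $L$ is arbitrary, (iii) follows.
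\end{proof}

Expanding the product and using the definition of $F_\vt$, we obtain for $0\le x\le\vt$
\begin{equation}\label{eq:key}
(1-xR_\vt)(1-xR_\vt)^*+x(2\vt-x)R_\vt R_\vt^*=1-xF_\vt .
\end{equation}
Both terms on the left are nonnegative operators.

\begin{lem}\label{lem:spec}
\begin{enumerate}[(i)]
\item For fixed $L$, $\tr(\Pi R_\vt)=T\chi(\vt L)+o(T)$, where $\chi(x)=(x-1+e^{-x})/x^2$.
\item If $\En\to\infty$, the number $c_T$ in \eqref{eq:cT} satisfies $c_T/\Lambda(\vt_0,\En/T)\to1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Integration over the blocks gives $\tr(\Pi R^0_\vt)=T\chi(\vt T/m)$. Moreover $|\tr\Pi(R_\vt-R_\vt^0)|\le\sqrt m\,\|R_\vt-R_\vt^0\|_2=o(T)$.

(ii) All operators are taken at $\vt_0$. The inverse of $R^0R^{0*}$ is $f\mapsto-f''+\vt_0^2f$ with the boundary conditions $f(0)=0$ and $f'(T)+\vt_0f(T)=0$. So $R^0R^{0*}$ has eigenvalues $\nu_k^0=1/(\vt_0^2+\omega_k^2)$ with $(k-\frac12)\pi<\omega_kT<k\pi$. By the Lidskii-Mirsky inequality, $\sum_k|\nu_k-\nu_k^0|$ is at most the trace norm of $RR^*-R^0R^{0*}$. This norm is at most $\|R-R^0\|_2(\|R\|_2+\|R^0\|_2)=o(T)$. Hence, uniformly in $n$,
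$$
\frac{s_n}T=\frac1{\pi\vt_0}\arctan\frac{\pi n}{\vt_0T}+o(1).
$$
Write $\kappa=\En/T$ and compare \eqref{eq:cT} with \eqref{eq:Lambda} through $n=\lfloor\omega T/\pi\rfloor$. We get
$$
\Big|\frac1{c_T}-\frac1{\Lambda(\vt_0,\kappa)}\Big|\le\frac{o(1)}\kappa,
$$
where $o(1)$ does not depend on $\kappa$. Since $\Lambda(\vt_0,\kappa)\le C(1+\kappa)$, this proves the claim when $\kappa$ stays away from $0$.

By passing to subsequences, it remains to treat $\kappa\to0$. Identity \eqref{eq:key} with $x=\vt=\vt_0$ gives $\vt_0^2s_n\le n+C$. Thus $c_T\ge\vt_0^2$ once $\En\ge C$. On the other hand $c_T$ is monotone in $\En$, so $\limsup c_T\le\Lambda(\vt_0,\eps)$ for each $\eps>0$. Hence $c_T\to\vt_0^2=\Lambda(\vt_0,0+)$.
\end{proof}

The next lemma gives the covariance of the least favourable disturbance. For white noise one could take $S_0=0$. Here $F_\vt$ may be indefinite, and $S_0$ compensates for this at a bounded cost in energy.

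\begin{lem}\label{lem:mask}
There is an operator $S_0\ge0$ with $\tr S_0\le C$ and $1+S_0\ge\vt^2R_\vt R_\vt^*$ for all $\vt\in\K$, which has the following property. Let $S\ge S_0$ be of trace class, let $\tau\le\vt$ belong to $\K$, and put $\Delta=\vt-\tau$. Then
$$
\Sigma=(1+\Delta R_\tau)(1+S)(1+\Delta R_\tau)^*-1
$$
is nonnegative, $\tr\Sigma\le(1+C\Delta)(\tr S+\Delta T)$ and $\|\Sigma\|\le C(1+\|S\|)$.
\end{lem}
\begin{proof}
By \eqref{eq:rank}, $\partial_\vt F_\vt=-R_\vt F_\vt-F_\vt R_\vt^*$. This operator has rank at most $4$ and norm at most $C$. Let $\vt_+=\max\K$ and
$$
S_0=\vt_+\Big(|F_{\vt_+}|+\int_\K|\partial_\theta F_\theta|\,d\theta\Big),
$$
where $|\cdot|$ is the absolute value of a self-adjoint operator. Then $\tr S_0\le C$, and $-xF_\vt\le S_0$ for all $\vt\in\K$ and $0\le x\le\vt_+$. Taking $x=\vt$ in \eqref{eq:key} gives $\vt^2R_\vt R_\vt^*\le1+S_0$. Taking $x=\Delta$ gives $(1-\Delta R_\vt)(1-\Delta R_\vt)^*\le1+S$, which is equivalent to $\Sigma\ge0$ by \eqref{eq:res}. The two bounds follow from Lemma \ref{lem:R} and
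$$
\Sigma=(1+\Delta R_\tau)S(1+\Delta R_\tau)^*+\Delta(R_\tau+R_\tau^*)+\Delta^2R_\tau R_\tau^* .
$$
\end{proof}

\begin{lem}\label{lem:info}
Fix a feedback input and an operator $S$ as in Lemma \ref{lem:mask}. Suppose that $1+S\ge cR_{\vt_0}R_{\vt_0}^*$ for some $c>0$. Let the drift be $\vt$, and let $w\sim\mathcal N(0,\Sigma)$ be independent of the seed and the noise. Then the law of $(\gamma,Y)$ has a density that is smooth in $(\vt,\tau)$ and has centred scores. If $\vt$ and $\tau$ are within $\ell\le1$ of $\vt_0$, its Fisher information matrix satisfies
$$
I_{\vt\vt}\le(1+C\ell)\,T/c .
$$
If the input is randomized, then also $I_{\vt\tau}=0$ and $I_{\tau\tau}\le T/(2\tau)+C(1+\tr S)$. If $a=0$, the law depends only on $\tau$.
\end{lem}
\begin{proof}
Let $\dot N^1=w+\dot B$ and $\dot N=(1-\Delta R_\vt)\dot N^1$. By \eqref{eq:res} and the definition of $\Sigma$, the noise $\dot N$ is centred Gaussian with covariance operator $1+S$, whatever $\vt$ and $\tau$ are. Applying $1-\Delta R_\vt$ to \eqref{eq:q} gives
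\begin{equation}\label{eq:split}
(1+\tau V)\dot Y=(1-\Delta R_\vt)a+\dot N,\qquad q=R_\vt a+R_\tau\dot N .
\end{equation}
This proves the last assertion.

Since $S\ge0$ is of trace class, the law of $N$ is equivalent to the Wiener measure. Hitsuda's representation (\cite{Hit}, see also \cite[Section 2.1]{CCK16}) gives an operator $G$, depending only on $S$, such that $G-1$ is Volterra and $\dot{\overline B}=G\dot N$ defines a Brownian motion $\overline B$. In particular $G(1+S)G^*=1$, so
$$
\|G\|\le1,\qquad\|GR_{\vt_0}\|^2\le1/c .
$$

We check that $\overline B$ is a Brownian motion in the filtration $(\mathcal G_t)$ of $(\gamma,Y)$. The processes $\overline B$ and $N^1$ have the same natural filtration, and $N^1$ is adapted to $(\mathcal G_t)$ by \eqref{eq:Y}. By Girsanov's formula, the conditional density of $w$ given $\mathcal G_t$, relative to its prior, is proportional to
$$
\exp\Big(\int_0^tw\,dN^1-\frac12\int_0^tw^2ds\Big).
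$$
The increments of $B$ after time $t$ are independent of $w$ and $\mathcal G_t$. Thus the conditional law of $N^1$ given $\mathcal G_t$ depends only on the past of $N^1$, which proves the claim.

Now put $\dot{\overline Y}=G\dot Y$. This is an invertible causal transformation of the data, and it does not involve $(\vt,\tau)$. By \eqref{eq:split},
$$
d\overline Y_t=b_t\,dt+d\overline B_t,\qquad b=G\big((1-\Delta R_\vt)a-\tau q\big).
$$
The drift $b$ is an adapted functional of $(\gamma,\overline Y)$, and $\|b\|<\infty$ almost surely both in the model and under the Wiener measure. By \cite[Theorem 7.7]{LS}, the likelihood is
$$
p=\exp\Big(\int_0^Tb\,d\overline Y-\frac12\|b\|^2\Big).
$$
It has a smooth version, because $b$ is affine in $\tau$, $R_\vt$ is locally a norm convergent power series in $\vt$, and $\|a\|^2\le T$. The scores are $\int_0^T\partial b\,d\overline B$. From $\partial_\vt R_\vt=-R_\vt^2$, \eqref{eq:res} and \eqref{eq:split},
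\begin{align*}
\partial_\vt b&=-GR_\vt(1-\Delta R_\vt)a=-GR_{\vt_0}\big(1-(\vt-\vt_0)R_\vt\big)(1-\Delta R_\vt)a,\\
\partial_\tau b&=G(R_\vt a-q)=-GR_\tau\dot N .
\end{align*}
Therefore $\|\partial_\vt b\|^2\le(1+C\ell)T/c$ on every path, and
$$
\Es\|\partial_\tau b\|^2\le\tr\big(R_\tau(1+S)R_\tau^*\big)\le\frac T{2\tau}+C(1+\tr S).
$$
So the scores are centred, and the It\^o isometry gives the bounds on $I_{\vt\vt}$ and $I_{\tau\tau}$. A randomized input is independent of the centred process $N$, so in that case $I_{\vt\tau}=\Es\langle\partial_\vt b,\partial_\tau b\rangle=0$.
\end{proof}

\end{document}
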